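# Quantum Ergodicity and Signature Limits for Random Expansions of the Square Lattice at Typical Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph spectral series of a signal is its sequence of graph Fourier coefficients, read as a path. We determine the limit of the signature of the entire series for the random expansion (Eden cluster) of the square lattice, using the Laplacian, the uniform partition and linear interpolation. The main step concerns the Fourier basis. Along a set of graph sizes of density one, in probability, almost all vectors of every Laplacian eigenbasis equidistribute in position and in direction of oscillation. No disorder is added, and no unproved property of the limit shape is assumed. Now take a centered, stationary, finitely dependent signal with finite moments, independent of the graph. Along the same sizes, the signature of its series, anchored at zero, converges to an explicit deterministic limit. This limit encodes exactly the direction-averaged power spectrum. Full square grids can behave differently.

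**Index Terms.** Graph signal processing, graph spectral series, signature, Eden model, quantum ergodicity

## I. Introduction

Graph signal processing represents a signal by its coefficients in an eigenbasis of a graph operator. For non-bandlimited signals, Ji et al. [1] interpolate these coefficients into a *graph spectral series* and use its path signature [2] as a feature. They motivate the construction by a graph that grows one random neighbor at a time, and ask whether the series converges.

Their convergence theorems use partitions for which each interval $[0,t]$, $t<1$, contains boundedly many coefficients. For random expansions, convergence is obtained along subsequences. Their experiments use the uniform partition, where a bounded number of coefficients occupies a vanishing part of the path. They leave the high-index spectrum and the uniqueness of limits open.

To settle these questions one must understand typical eigenvectors. On a lattice, waves traveling in different directions share an eigenvalue, and the boundary decides how an eigenvector combines them. Local convergence of the graphs gives no information about this. We prove that, at typical sizes, the boundary of a planar random expansion mixes all directions. Equidistribution of this kind is called *quantum ergodicity*.

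For Euclidean domains, quantum ergodicity is deduced from ergodicity of the billiard flow [3], [4]. For graphs it is known for tree-like expanders under a spectral hypothesis [5], and in partial forms for periodic graphs [6] and Schreier graphs [7]. The last two works do not give equidistribution in direction, which fails on grids. Chatterjee and Galkowski [8] obtain equidistribution on general domains after perturbing the operator. Ergodicity caused by a rough boundary has been predicted in physics [9]. We know of no earlier proof for a growth model.

Section II fixes notation and Section III states the theorems. Section IV describes the mechanism, and Section V concludes. Proofs are in the appendices. Our *main contributions* are the following.

- We prove quantum ergodicity in position and direction for random expansions of $\mathbb Z^2$, in probability along a set of sizes of density one.
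- Along these sizes, we compute the limit of the anchored signature for centered, stationary, finitely dependent signals with finite moments, independent of the graph.
- We show by an example that the signature on full grids need not approach this limit.

*Scope of the work.* The results are two-dimensional and give no rate. Exceptional sizes are not excluded.

## II. Preliminaries

### A. Random expansions

Let $G_1=\{0\}\subset\mathbb Z^2$. The induced subgraph $G_{n+1}$ is obtained by adding a uniformly chosen vertex of the outer boundary of $G_n$. Its Laplacian is $\Delta_{n+1}$.

The process has a continuous-time version. Give the vertices independent exponential weights $w_y$ of mean one. Let $T(x,y)$ be the least weight of a path from $x$ to $y$, not counting $x$, and put $T(y)=T(0,y)$. Then $\Lambda_t=\{T\le t\}$ has jump chain $(G_n)$.

The *shape theorem* [10], [11] provides a norm $\mu$ such that $(T(y)-\mu(y))/|y|\to0$ as $|y|\to\infty$, almost surely and in mean. Put $\Omega=\{\mu<1\}$ and $L_n=(n/|\Omega|)^{1/2}$.

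### B. Lattice frequencies

Write $b(D)$ for the Fourier multiplier with symbol $b$ on $\mathbb T^2$. The Laplacian of $\mathbb Z^2$ is $H_0=\omega(D)$, where
$$\omega(\theta)=4-2\cos\theta_1-2\cos\theta_2,\qquad v=\nabla\omega .$$
For $E\in(0,8)\setminus\{4\}$, the level set $\Sigma_E=\{\omega=E\}$ is a closed analytic curve with nonzero curvature. Disintegrate the normalized Haar measure as $d\theta=d\sigma_E\,dE$. Let $\bar b(E)$ be the $\sigma_E$-average of $b$, with $\bar b=0$ at $E=0,4,8$. Let $\lambda(t)$ be the $t$-quantile of $\omega$.

By the shape theorem, only $o(n)$ vertices of $G_n$ lie within any fixed distance of its complement. Hence, for continuous $f$, the matrix $f(\Delta_n)$ differs from the restriction of $f(H_0)$ by $o(\sqrt n)$ in Hilbert–Schmidt (HS) norm.

### C. Spectral series and signatures

Let $u_1,\dots,u_n$ be a real orthonormal eigenbasis of $\Delta_n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The *signed* spectral series $f_n$ of a signal $\mathbf x$ interpolates linearly the values $\langle u_i,\mathbf x\rangle$ at the points $(i-1)/(n-1)$. The *absolute* series interpolates their moduli.

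We anchor the path $(f_n(t),t)$ by joining its ends to $(0,0)$ and $(0,1)$ with segments. Let $\mathbf s_n$ be the resulting signature. For the word $J=1^{k_0}2\,1^{k_1}2\cdots2\,1^{k_d}$,
$$s_n^J=\int_{0<t_1<\dots<t_d<1}\ \prod_{j=0}^d\frac{(F_{j+1}-F_j)^{k_j}}{k_j!}\,dt, \tag{1}$$
where $F_j=f_n(t_j)$ and $F_0=F_{d+1}=0$.

By Chen's identity, the unanchored signature of [1] is $e^{-f_n(0)e_1}\otimes\mathbf s_n\otimes e^{f_n(1)e_1}$. Thus anchoring removes the special role of two individual coefficients.

## III. The signature of a random expansion

**Theorem 1 (Quantum ergodicity).** *There is a deterministic set $\mathcal N\subset\mathbb N$ of density one with the following property. Let $a$ and $b$ be real continuous functions on $\mathbb R^2$ and $\mathbb T^2$. Let $A_n$ be the restriction of $a(y/L_n)\,b(D)$ to $G_n$, and let $a_\Omega$ be the mean of $a$ over $\Omega$. Then*
$$\sup_{(u_i)}\ \frac1n\sum_{|i-j|\le1}\big|\langle u_i,A_nu_j\rangle-\delta_{ij}\,a_\Omega\,\bar b(\lambda_i)\big|^2\longrightarrow0 \tag{2}$$
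*in probability along $\mathcal N$. The supremum runs over all ordered orthonormal eigenbases of $\Delta_n$.*

A random field is *finitely dependent* if its restrictions to sets farther apart than some fixed distance are independent.

**Theorem 2 (Signature limit).** *Let $\mathbf x$ be a real, centered, stationary, finitely dependent field on $\mathbb Z^2$, with all moments finite and with spectral density $\rho$. Assume that it is independent of the graphs and the chosen eigenbases. Put $V(t)=\bar\rho(\lambda(t))$.*

*Let $g,g'$ be standard normal and $U$ uniform on $[0,1]$, all independent. Let $\xi_1,\xi_2,\dots$ be independent copies of $(1-U)g+Ug'$ for the signed series, and of $(1-U)|g|+U|g'|$ for the absolute series.*

*Then, for every word $J$, $s_n^J$ converges in mean square along $\mathcal N$. Its limit is the expectation of the right side of (1) with*
$$F_j=\sqrt{V(t_j)}\,\xi_j\qquad(1\le j\le d).$$
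*These limits determine $V$ almost everywhere.*

*Intuitions and implications.* Taking $b=1$ in Theorem 1 shows that typical eigenvectors spread evenly over the cluster. Taking $a=1$ shows that they oscillate in all directions.

By Theorem 2, large expansions of different typical sizes give nearly the same anchored features. In the limit, these features retain neither the non-Gaussian statistics of the signal nor the distribution of its power within a level curve.

**Example 1.** Let $\mathbf x$ be Gaussian with $\rho=1+\cos\theta_1$. Consider its signed series on the square grid with $n$ vertices, in the product cosine basis. Up to a bounded matrix of rank $O(\sqrt n)$, the covariance is diagonal in this basis, with entries $V_i$ given by the values of $\rho$ at the basis frequencies. Therefore
$$\mathbb E\,s_n^{11112}=\frac1{8n}\sum_iQ(V_i,V_{i+1})+o(1),\qquad Q(\alpha,\beta)=\int_0^1\big((1-u)^2\alpha+u^2\beta\big)^2du.$$
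As a function of $i/n$, the difference $V_i-V(i/n)$ tends weakly to zero. Its mean square tends to $\int(\rho-\bar\rho\circ\omega)^2d\theta>0$. Since $Q$ is positive definite, the lower limit of $\mathbb E\,s_n^{11112}$ exceeds $\frac18\int Q(V,V)\,dt$, the value in Theorem 2. Grids and random expansions therefore give different features, although they have the same local limit.

## IV. The boundary as a random mirror

### A. The intuitive picture

A wave crosses the cluster along a straight line and is reflected. The boundary is nearly flat on large scales, so reflection is a local event. Its exact position is uncertain by many lattice spacings, so the reflected amplitude has nearly zero mean. Different sequences of reflections then do not interfere, and energy follows a billiard with random reflections, of the kind studied in [12].

We do not need to identify the reflection law. Isolated holes just behind the boundary connect almost every pair of directions, which is enough for ergodicity.

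### B. The analytical framework

Let $N\to\infty$, and let $L$ be uniform on $[N,2N]$, independent of the weights. Put $\Lambda=\Lambda_L$, and let $K$ be its edge boundary. For $e=\{y,y'\}$ put $b_e=\delta_y-\delta_{y'}$. Then
$$H=H_0-\sum_{e\in K}b_eb_e^*$$
is the direct sum of the Laplacians of $\Lambda$ and its complement. Write $U_t=e^{-itH}$ and $U_t^0=e^{-itH_0}$.

Each edge is located at one of its endpoints. Expected counts are restricted to the event $\Lambda_{2N}\subset\{\mu\le3N\}$, whose probability tends to one.

**Proposition 1 (Reduced boundary).** *We have $\mathbb E|K|=O(N)$. Given small $\varepsilon,\gamma>0$, there are finitely many closed convex sectors $O_j$, meeting only at $0$, such that all outer normals of $\Omega$ in $O_j$ are within $\varepsilon$ of a unit vector $\nu_j$.*

*For every large $g$, and then every large multiple $s$ of $g$, there are a $\sigma$-field $\mathcal F$ and a random edge set $K^\flat$, divided into blocks, with the following properties for large $N$.*

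*(a) $\mathbb E|K\triangle K^\flat|\le\gamma N$.*

*(b) $K^\flat$ lies in the sectors, within $o(N)$ of $L\,\partial\Omega$. Blocks have diameter at most $2g^2$. Edges of different blocks in $O_j$ differ by a vector $h$ with $|h|\ge g$ and $|h\cdot\nu_j|\le C\varepsilon|h|$, where $C$ is absolute.*

*(c) Each block lies in one cell of a square grid of mesh $s^2$. Given $\mathcal F$, the contents of different cells are independent.*

*(d) Every edge satisfies $\mathbb P(e\in K^\flat\mid\mathcal F)\le q(s)$, where $q(s)\to0$ is deterministic.*

By (b), $|K^\flat|\le C_gN$ for every outcome.

**Proposition 2 (Holes).** *For each large integer $i$ there are constants $c_i,C_i>0$ and random sets $\mathcal H_i,\mathcal H_i'$ of outer boundary vertices of $\Lambda$ such that the following hold.*

*(a) If $y\in\mathcal H_i$, then $\Lambda$ contains every $x\ne y$ with $\mu(x)-\mu(y)+|x-y|/i\le i$.*

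*(b) If $y,y'\in\mathcal H_i$, then $|\mu(y)-\mu(y')|\le|y-y'|/i+C_i$.*

*(c) $\mathbb E|\mathcal H_i'|\le4^{-i}c_iN$ for large $N$. For every arc $I\subset\partial\Omega$, with probability tending to one, the sector over $I$ contains at least $c_i|I|N$ points of $\mathcal H_i\cup\mathcal H_i'$.*

### C. The convergence statement

Fix a finite union $\mathcal I$ of compact intervals in $(0,8)\setminus\{4\}$, and put $X=\Omega\times\omega^{-1}(\operatorname{int}\mathcal I)$.

For real $a\in C_c^\infty(\Omega\times\mathbb T^2)$, write $A=\operatorname{Op}(a)=a(y/L,D)$. We use the elementary symbol calculus. Products and adjoints correspond to those of symbols up to $O(1/L)$, and $\|A\|\le\|a\|_\infty+o(1)$. Also $L^{-1}\|A\|_{HS}\to\|a\|_{L^2}$.

**Proposition 3 (Markovian limit).** *Suppose that events $\mathcal E_N$ have probability bounded below along a sequence of $N$. Along a subsequence, one can choose outcomes in $\mathcal E_N$ for which $\Lambda/L$ converges to $\Omega$ as in the shape theorem, and the following hold.*

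*(a) For rational $\kappa>0$ there are operators $\mathcal R_\kappa$, contractive on $L^2(X)$ and $L^\infty(X)$, such that for real $a,a'\in C_c^\infty(X)$,*
$$\int_0^\infty2\kappa e^{-2\kappa u}L^{-2}\operatorname{Tr}(A'U_{uL}AU_{-uL})\,du\to\langle a',\mathcal R_\kappa a\rangle. \tag{3}$$
*They satisfy*
$$(\kappa'-\kappa)\mathcal R_{\kappa'}\mathcal R_\kappa=\kappa'\mathcal R_\kappa-\kappa\mathcal R_{\kappa'},\qquad(2\kappa+v\cdot\nabla_x)\mathcal R_\kappa a=2\kappa a\ \text{ in }X. \tag{4}$$

*(b) The measures $L^{-1}\sum_{y\in\mathcal H_i}\delta_{y/L}$ converge to measures $\varpi_i$ on $\partial\Omega$, each with bounded density. The length of the set where this density vanishes tends to zero as $i\to\infty$.*

## V. Conclusions

At typical sizes, the randomness of a planar expansion is enough to equidistribute its Fourier basis. This determines the anchored signature of the whole spectral series for the signals of Theorem 2.

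*Future work.* Removing the exceptional sizes would follow from versions of Propositions 1 and 2 at fixed times. In higher dimensions, the proof of Proposition 1(d) fails and the level sets of $\omega$ can have vanishing curvature.

## Appendix A. Proofs of the boundary properties

Put $Z=T-\mu$. Call $y$ *flat*, with parameters $\varepsilon,r_0$, if
$$|Z(x)-Z(y)|\le\varepsilon|x-y|+r_0\quad\text{whenever }\mu(x)\le4N. \tag{5}$$
The next proof averages increments of passage times, an idea used by Hoffman [13].

**Lemma 1.** *Given $\varepsilon,\gamma>0$, there is $r_0$ such that, for large $N$, the expected number of non-flat $y$ with $\mu(y)\le3N$ is at most $\gamma N^2$.*

*Proof.* We allow constant factors in $\varepsilon$ and $\gamma$.

Step 1. Almost surely,
$$T(x,x')\le\mu(x'-x)+o(r)\quad\text{uniformly for }|x|,|x'|\le r. \tag{6}$$
Indeed, for any $\alpha>0$ and large $C$, a vertex $y$ satisfies
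$$T(y,x),\,T(x,y)\le\mu(x-y)+\alpha|x-y|+C\quad\text{for all }x$$
with positive probability. By the ergodic theorem, every $|x|\le r$ is within $o(r)$ of such a vertex. The triangle inequality gives (6). By stationarity, (6) holds around any center, with an error whose law does not depend on the center.

Step 2. Let $\mu$ be differentiable at $x_0\in\partial\Omega$, with gradient $p$. Choose $k\ge1$ such that $\mu(x_0+h)\le1+p\cdot h+\varepsilon|h|$ for $|h|\le1/k$. Take a sector around $x_0$ so thin that all subgradients $p'$ on it, away from $0$, satisfy $|p'-p|\le\varepsilon$ and $p'\cdot x_0\ge1-\varepsilon\gamma/k$. Let $O$ be its intersection with $\{\mu\le4N\}$.

For large $M$, let $m$ be a lattice point nearest to $Mx_0$, and set
$$F(y)=M-T(y+m)+T(y).$$
Since $F(y)\ge M-T(y,y+m)$, its negative part has mean $o(M)$. The sum of $Z(y+m)-Z(y)$ over $O$ telescopes and has mean $o(N^2)$. Moreover, $\mu(y+m)-\mu(y)\ge(1-\varepsilon\gamma/k)M-C$. Thus the average of $\mathbb E|F|$ over $O$ is at most $2\varepsilon\gamma M/k$.

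Apply the one-dimensional maximal inequality on each progression $y+\mathbb Zm$. Outside an expected fraction $O(\gamma)$ of $y\in O$,
$$|T(y+jm)-T(y)-jM|\le\varepsilon|j|M/k\quad\text{whenever }y+jm\in O.$$

Step 3. Discard also a fraction $\gamma$ of points near $\partial O$. For $|h|\le cN$, with $c$ small, take $j=\lceil k|h|/M\rceil$ in
$$T(y+jm)-T(y+h,y+jm)\le T(y+h)\le T(y-jm)+T(y-jm,y+h).$$
By (6) and the choice of $k$, outside a further expected fraction $\gamma$,
$$|T(y+h)-T(y)-p\cdot h|\le C\varepsilon|h|+r_0.$$
The same estimate holds for $\mu$. For $|h|>cN$, (5) follows directly from the shape theorem.

Almost every direction is a direction of differentiability. By Vitali's theorem, finitely many disjoint sectors of the above kind cover all but an angle $\gamma$. ∎

### Proof of Proposition 1

Step 1 (Construction). The normal of a planar convex set turns monotonically. We can therefore choose the sectors so that they omit an arbitrarily small total angle. Take $r_0$ large, as in Lemma 1, and $g\gg r_0/\varepsilon$.

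Divide each cell into squares of side $g^2$. The *core* of a cell consists of its points at distance at least $60s$ from its complement. The core of a square is defined in the same way, with distance $g$.

Let $\mathcal F$ be generated by $L$ and the growth up to time $L-s$. Given $\mathcal F$, the residual weights outside $\Lambda_{L-s}$ are independent exponentials. For a cell $c$, put $T_c=T$ on $\Lambda_{L-s}$. For other $y\in c$, let $T_c(y)-(L-s)$ be the least residual weight of a path in $c\setminus\Lambda_{L-s}$ from a neighbor of $\Lambda_{L-s}$ to $y$, counting all its vertices. Then $T_c\ge T$.

Include $\{y,y'\}$, with $y\in c$, in $K^\flat$ if the following hold.

- $L-r_0\le T_c(y)\le L<T_c(y')$.
- The vertex $y$ lies in a sector, in both cores, and within $60s$ of $\Lambda_{L-s}$.
- $|\mu(y)-L|\le\varepsilon_NN$, where $\varepsilon_N\to0$ slowly.
- Inequality (5) holds with $T_c$ in place of $T$, for $x\in\Lambda_{L-s}$ and for those $x$ in the core of $c$ with $T_c(x)\le L$.

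A block consists of the edges whose vertices $y$ lie in one square. Property (c) is immediate.

Step 2 (Property (b)). Let $y_1,y_2$ be selected vertices. If they lie in one cell, apply (5) directly. Otherwise, compare both with a point $x\in\Lambda_{L-s}$ satisfying $|x-y_1|\le60s\le|y_1-y_2|$. In either case,
$$|\mu(y_1)-\mu(y_2)|\le3\varepsilon|y_1-y_2|+3r_0.$$
The mean value theorem in $O_j$ gives (b).

Step 3 (Property (a)). An edge belongs to $K$ for a time at most the weight of its outer endpoint. Averaging over $L$ gives $\mathbb E|K|=O(N)$. By Cauchy–Schwarz, a set of vertices defined without reference to $L$, with expected size $\alpha N^2$, meets $O(\sqrt\alpha\,N)$ edges of $K$ in expectation.

Call a cell *fast* if a self-avoiding path of $30s$ vertices starts in it and has weight at most $s$. This has probability at most $s^4(4s)^{30s}/(30s)!$, which is exponentially small in $s$. In every other cell, $\min(T_c,L)=\min(T,L)$ on the core and its neighbors.

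On the event given by the shape theorem, an edge of $K$ can thus be omitted only if its outer weight exceeds $r_0$, or its inner endpoint is non-flat, outside the sectors or cores, or in a fast cell. All these events have arbitrarily small density.

Edges of $K^\flat\setminus K$ occur only in fast cells. Each occurs for a time at most $s$, since $L-s<T(y)\le L$. This proves (a).

Step 4 (Property (d)). We use the conditioning argument of Pemantle and Peres [14]. Run a fresh expansion from $y$, and let $D_k$ be the size of its outer boundary at step $k$. Given the jump chain, the holding times are independent exponentials of means $1/D_k$.

Almost surely $\sum D_k^{-2}=\infty$. Otherwise $\sum_{k\le n}D_k^{-1}=o(\sqrt n)$ with positive probability, contradicting the shape theorem.

Now condition on $\mathcal F$. By reversing paths, $T_c(y)-(L-s)$ is the residual weight of $y$ plus the time needed by the expansion from $y$, inside $c$, to reach a neighbor of $\Lambda_{L-s}$. Fix $n_0$, and let $s\to\infty$.

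If at most $n_0$ jumps are needed, the probability that the sum exceeds $s-r_0$ tends to zero uniformly. Otherwise, given the jump chain, the sum has a log-concave density and variance at least $\sum_{k\le n_0}D_k^{-2}$. Such a density is bounded by the reciprocal of the standard deviation. Since selection requires the sum to lie in $[s-r_0,s]$, letting $n_0\to\infty$ proves (d). ∎

### Proof of Proposition 2

Holes in Eden clusters are studied in [15]. We need the following construction, which also controls their surroundings.

Let $T^y$ be the passage time from $0$ with $y$ deleted, and put $T^-(y)=T(y)-w_y$. Both are independent of $w_y$. Away from $y$, the difference $T^y-T$ lies between zero and the total weight of the eight vertices surrounding $y$.

Call $y$ *sound* if this total is at most $r_0$ and
$$|T^y(x)-T^-(y)-\mu(x)+\mu(y)|\le|x-y|/i+3r_0$$
for all $x\ne y$ with $\mu(x)\le4N$. Soundness is independent of $w_y$. By Lemma 1, unsound vertices have arbitrarily small expected density when $r_0$ is large.

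Put $r=3r_0+i$. Call $y$ a *candidate* if $T^-(y)\le L-r$ and $T(y)>L$. Let $\mathcal H_i$ consist of the sound candidates with $T^-(y)\ge L-r-r_0$, and let $\mathcal H_i'$ consist of the other candidates. Soundness gives (a). It gives (b) when applied at the first occupied neighbor of $y'$.

By the shape theorem, the sector over $I$ contains at least $2c|I|N$ outer boundary vertices of $\Lambda_{L-r}$. Each remains unoccupied at time $L$ independently, with probability $e^{-r}$. This gives the lower bound in (c), with $c_i=ce^{-r}$. Finally,
$$\mathbb E|\mathcal H_i'|\le\frac1N\sum_{\mu(y)\le3N}e^{-r}\big(\mathbb P(y\text{ unsound})+e^{-r_0}\big),$$
which is at most $4^{-i}c_iN$ for large $r_0$. ∎

## Appendix B. Proof of the Markovian limit

Put $\eta=\kappa/L$, $z=E+i\eta$, $R_0=(H_0-z)^{-1}$ and $R=(H-z)^{-1}$. For operator functions of $E$, set
$$\tau(F)=\frac1L\int_{\mathcal I}\operatorname{Tr}F(E)\,dE,\qquad\|F\|_2^2=\tau(F^*F).$$
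We use an accuracy index $m$, and always let $L\to\infty$ before $m\to\infty$.

A family $F$ is *negligible* if $\tau(\mathbf 1_{|F|>u})\to0$ for each $u>0$ in this iterated limit. It is *tight* if the upper limit of this quantity tends to zero as $u\to\infty$. By the singular value inequalities for sums and products, tight families form an algebra, in which negligible families form an ideal.

The following weak-type estimate is classical; see [16].

**Lemma 2.** *For any bounded self-adjoint $H'$, finite-rank $B_1,B_2$, and $\eta,u>0$,*
$$\int_{\mathbb R}\#\{\text{singular values of }B_1^*(H'-z)^{-1}B_2\text{ above }u\}\,dE\le\frac Cu\|B_1\|_{HS}\|B_2\|_{HS}.$$

*Proof.* The matrix is a corner of $M=B^*(H'-z)^{-1}B$, where $B=[\alpha B_1,B_2/\alpha]$. Since $\operatorname{Im}M\ge0$,
$$\log|\det(1-iM/u)|\ge\tfrac12\log\det(1+M^*M/u^2).$$
The left side is a nonnegative harmonic function of $z$. Its expansion at infinity shows that its integral in $E$ is $\pi\|B\|_{HS}^2/u$. Optimize over $\alpha$. ∎

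### Proof of Proposition 3

Step 1 (Outward and inward waves). Put $\delta=1/m$. Apply Proposition 1 with $\gamma=4^{-m}$ and $\varepsilon\ll\delta$. We choose $g$, and then $s$, below.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\chi_j^\pm=\chi(\pm v\cdot\nu_j/\delta)$. Let $B$ have columns $b_e$, $e\in K^\flat$. Let $B_\pm$ have columns $\chi_j^\pm(D)b_e$, where $e$ lies in $O_j$. Then $B_-=\overline{B_+}$ and
$$\|B-B_+-B_-\|_{HS}^2\le o_m(1)\,|K^\flat|. \tag{7}$$

For smooth $f$, the kernel of $f(D)R_0$ at $(x,y)$ is
$$i\int_0^\infty\!\!\int e^{itz+i(\theta\cdot h-t\omega(\theta))}f(\theta)\,d\theta\,dt,\qquad h=x-y. \tag{8}$$
Let $y$ locate an edge in $O_j$. Let $x$ locate an edge of another block, or let $x/L$ lie in a fixed compact subset of $\Omega$. Proposition 1(b) and convexity give $h\cdot\nu_j\le C\varepsilon|h|$. Hence $|h-tv|\ge c_\delta(|h|+t)$ on the support of $\chi_j^+$. For $f$ supported there, integration by parts bounds (8) by $O(|h|^{-\infty})$.

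Fix a smooth $\zeta:\Omega\to[0,1]$ of compact support, acting by multiplication by $\zeta(y/L)$. Using transposition and $\chi_j^+\chi_j^-=0$, we obtain
$$\zeta R_0B_+,\quad B_-^*R_0\zeta,\quad B_-^*R_0B_+\ =\ O(L^{-\infty}). \tag{9}$$
By Schur's test, we can also choose $g$ so that the off-block parts of $B_+^*R_0B_+$ and $B_-^*R_0B_-$ have norm at most $\delta/2$.

Step 2 (One reflection). Let $\Gamma=B^*R_0B$, and let $\Gamma_0$ be its block-diagonal part plus $i\delta$. Define
$$\mathcal T_0=(1-\Gamma_0)^{-1},\qquad W=B_-\mathcal T_0B_+^*,\qquad Y_\pm=\sqrt\eta\,R_0B_\pm,$$
$$S=2iY_-\mathcal T_0Y_+^*=2i\eta R_0WR_0^*,\qquad M_k=\eta R_0(WR_0)^k.$$

Since $\eta R_0^*R_0=\operatorname{Im}R_0$, Step 1 gives $Y_+^*Y_++Y_-^*Y_-\le\operatorname{Im}\Gamma_0$. For $u=\mathcal T_0Y_+^*f$, it follows that
$$\|Y_+u\|^2+\|Y_-u\|^2\le\langle u,\operatorname{Im}\Gamma_0\,u\rangle\le\|Y_+u\|\,\|f\|.$$
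Thus $\|Y_-u\|\le\|f\|/2$, that is, $\|S\|\le1$. By (9), for fixed $k\ge1$,
$$S^k=2iM_kR_0^{-1}R_0^*+O(L^{-\infty}),\qquad SM_0\zeta=M_1\zeta+O(L^{-\infty}). \tag{10}$$
The operator $R_0^{-1}R_0^*$ is unitary, so $\|M_k\|\le1$ for large $L$.

We next show that $\mathbb E_{\mathcal F}S$ is small. Its squared norm is $\mathbb E_{\mathcal F}\tau(S^*S')$, where $S'$ is a conditionally independent copy. Replace $\mathbf 1_{\mathcal I}$ by a larger smooth cutoff supported in $(0,8)\setminus\{4\}$.

The entries of $\mathcal T_0$ are smooth in $E$, with bounds independent of $L$ and $s$. Expanding both factors $\operatorname{Im}R_0$ as in (8), two blocks with displacement $h$ contribute an integral over $(\theta,\theta',E)$ and $t,t'\in\mathbb R$ with phase
$$(\theta'-\theta)\cdot h+t(E-\omega(\theta'))+t'(E-\omega(\theta)).$$
Its gradient in $(\theta',\theta,E)$ is $(h-tv(\theta'),\,-h-t'v(\theta),\,t+t')$. The cutoffs ensure $|v(\theta)-v(\theta')|\ge2\delta$. The gradient therefore has size at least $c_\delta(|h|+|t|+|t'|)$, and the contribution is $O((1+|h|)^{-3})$.

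Proposition 1(d) now gives $\|\mathbb E_{\mathcal F}S\|_2^2\le Cq(s)$, with $C$ independent of $s$. Choose $s$ to make this at most $\delta^2$.

Define $M_k^\circ$ like $M_k$, with $W$ replaced by $W-\mathbb E_{\mathcal F}W$. The identities (10) hold for the centered operators too. Hence
$$\|M_k-M_k^\circ\|_2\le C_k\delta+o(1). \tag{11}$$

Step 3 (Repeated reflections). Fix $m$ and a sequence of outcomes of $\mathcal F$. Write $W-\mathbb E_{\mathcal F}W=\sum_cW_c$, with one independent centered term for each cell that can meet $K^\flat$. Choose a possible edge location $y_c$ in each such cell.

By independence, any two of these locations can occur together. They therefore satisfy Proposition 1(b), and there are $O(L)$ of them. The Fourier kernel of $W_c$ is
$$e^{-i\theta'\cdot y_c}\,t_c(\theta',\theta)\,e^{i\theta\cdot y_c},$$
where $t_c$ is uniformly smooth in $(\theta',\theta,E)$. Setting $\eta=0$ changes $t_c$ by $O(1/L)$. Along a subsequence, the measures
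$$\frac{4\pi^2}L\sum_c\delta_{y_c/L}(dx)\,\mathbb E_{\mathcal F}|t_c(\theta',\theta)|^2\,d\sigma_E(\theta)\,d\sigma_E(\theta')\,dE$$
converge to a measure $P$ with bounded density, where $x\in\partial\Omega$ and $E\in\mathcal I$. It does not depend on $\kappa$.

A *chord* $\ell$ is a maximal trajectory $(x+uv(\theta),\theta)$ in $X$. Let $u(\ell)$ be its duration. Chords carry the finite measure
$$d\Phi=2\pi|v\cdot\nu(x)|\,dx\,d\theta,$$
where $x$ is either endpoint and $\nu(x)$ is the outer normal. Volume on $X$ equals $d\Phi\,du/2\pi$. We view $P$ as a measure on pairs consisting of a chord ending at $x$ and a chord starting at $x$.

Extend $P$ to a measure $P^{(k)}$ on $(\ell_0,\dots,\ell_k)$ by the kernel $P(d\ell,d\ell')/\Phi(d\ell)$. Let $a^\rightarrow(\ell)$ be the integral of $a$ along $\ell$ with weight $2\kappa e^{-2\kappa u}$, where $u$ is the time from its start. Define $a^\leftarrow$ using the time to its end. We claim that, for $k+k'\ge1$,
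$$\mathbb E_{\mathcal F}\,\tau(A'M_k^\circ AM_{k'}^{\circ*})\to\frac{\delta_{kk'}}4\int a^\leftarrow(\ell_0)\,a'^\rightarrow(\ell_k)\prod_{0<i<k}e^{-2\kappa u(\ell_i)}\,dP^{(k)}. \tag{12}$$
The constant symbols $a=a'=1$ are also allowed. The proof separates ladder and crossing pairings, as in derivations of the linear Boltzmann equation [17], [18].

*Links.* Expand the trace over cell sequences $c_1,\dots,c_k$ and $d_1,\dots,d_{k'}$. Consecutive cells in one sequence contribute zero if they lie in the same sector. Otherwise their displacement $h$ has size comparable to $L$.

Stationary phase in (8) then evaluates the adjacent kernels at the unique $\theta(h)\in\Sigma_E$ whose velocity points along $h$. Up to a constant unit factor and an error $O(L^{-3/2})$, it supplies the factor
$$\frac{e^{i\phi(h)-\eta|h|/|v|}}{|v|\sqrt{2\pi\mathcal K|h|}},\qquad\phi(h)=\theta(h)\cdot h, \tag{13}$$
where $\mathcal K$ is the curvature of $\Sigma_E$. For $E>4$ we remove the term $\pi(h_1+h_2)$ from $\phi$, since it contributes only factors depending on single cells. Then $\phi$ is even and homogeneous of degree one, and its Hessian has rank one.

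The two *end links* are $\eta R_0AR_0^*$, joining $c_1,d_1$, and $\eta R_0^*A'R_0$, joining $c_k,d_{k'}$. Expand the symbol in the modes $e^{i\xi\cdot x}$, and use (8) for both resolvents. This gives time integrals with weight $\eta e^{-\eta(t+t')}$ and phase $\theta\cdot h\pm(t-t')\omega$. Derivatives of the amplitude grow at most polynomially in $(t+t')/L$.

Both cutoffs have the same sign, so Step 1 applies at one of the two cells, whatever the sign of $t-t'$. Thus an end link is $O((1+|h|)^{-\infty})$. For equal cells, integration in $t-t'$ gives $2\pi\delta(\omega-E)$. The two end links then converge to integration against $\pi a^\leftarrow d\sigma_E$ and $\pi a'^\rightarrow d\sigma_E$.

*Counting.* In a nonzero expectation, every cell occurs at least twice. Suppose $k,k'\ge1$. Join positions that have equal cells or share an end link. If this produces $p$ components, their contribution to $\tau$ is $O(L^{p-(k+k')/2})$. So only pairings survive, and they must pair $c_1$ with $d_1$ and $c_k$ with $d_{k'}$. If $k=0$ or $k'=0$, the single end link is bounded, and the count gives $O(L^{-1/2})$.

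A surviving pairing defines two walks on the set of pairs, with common endpoints. Suppose that they traverse each unoriented link equally often. They then visit each pair equally often, hence exactly once. Being simple paths with the same links and starting point, they coincide. This is the ladder pairing.

*Crossing pairings.* For any other pairing, two summation variables $c,c'$ carry the phase $j\phi(y_c-y_{c'})$, with $j$ a nonzero integer. Fix the other variables. Distinctness constraints can be dropped at lower order.

Divide the cells into $O(L^{0.4})$ groups of diameter $O(L^{0.6})$. On a pair of groups, the amplitude is, up to $o(1)$, a product of bounded functions of $c$ and of $c'$. By Taylor's formula, the phase is a sum of such one-variable terms, an error $O(L^{-0.2})$, and $\beta p_cp_{c'}/L$. Here $|\beta|\asymp1$, and $p_c=O(L^{0.6})$ is the coordinate perpendicular to the link.

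The cutoffs make the link transverse to the boundary at both ends. By Proposition 1(b), each unit interval therefore contains $O(1)$ of the $p_c$ in a group.

The double large sieve [19] states that, for $|x_i|\le X_0$, $|y_j|\le Y_0$ and $|\alpha_i|,|\beta_j|\le1$,
$$\Big|\sum_{i,j}\alpha_i\beta_je^{\mathrm ix_iy_j}\Big|^2\le C(1+X_0Y_0)\,\#\{|x_i-x_{i'}|\le Y_0^{-1}\}\,\#\{|y_j-y_{j'}|\le X_0^{-1}\}.$$
With $X_0\asymp L^{0.6}$ and $Y_0\asymp L^{-0.4}$, each pair of groups contributes $O(L^{1.1})$. The sum over $c,c'$ is thus $o(L^2)$, and the pairing vanishes in the limit.

*The ladder.* Let $dx'$ be arc length at the end of a link. The change of variables from $x'$ to the direction of the link gives
$$d\sigma_E=\frac{|v\cdot\nu(x')|\,dx'}{4\pi^2|v|^2\mathcal K\,|h|/L}.$$
So $L\,dx'$ times the squared modulus of (13) equals $2\pi e^{-2\kappa u(\ell)}d\sigma_E/|v\cdot\nu(x')|$. Multiplying these factors and the two end links gives (12).

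Step 4 (Choice of outcomes). For fixed $m$, changing one cell changes the normalized trace in (12) by $O(1/L)$, since the operators change by bounded rank and bounded norm. The Efron–Stein inequality bounds its conditional variance by $O(1/L)$.

Apply Markov's inequality to Propositions 1(a) and 2(c), and then take a diagonal subsequence. We obtain outcomes in $\mathcal E_N$ for which the shape theorem holds and, for each $m,i$ and all large $N$,
$$|K|\le CL,\qquad|K\triangle K^\flat|\le C2^{-m}L,\qquad|\mathcal H_i'|\le C2^{-i}c_iL.$$
We also arrange the lower bounds of Proposition 2(c), and (12) without the expectation. Countably many arcs, symbols and values of $\kappa$ suffice.

Proposition 2(b) bounds the density of $\varpi_i$. The lower bounds show that it vanishes on a set of length $O(2^{-i})$. This proves part (b). From now on, everything is deterministic.

Step 5 (The billiard). Variance is at most the second moment, so (10) gives
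$$\mathbb E_{\mathcal F}\|M_1^\circ A\|_2^2\le\|M_0A\|_2^2+o(1).$$
By (12), this says $\frac14\int(a^2)^\leftarrow dP\le\pi\kappa\int_Xa^2$. Concentrating $a^2$ near the ends of chords shows that the first marginal of $P$ is at most $\Phi$. Since $W^{\mathsf T}=W$, the same holds for the second.

Consider the process that follows chords and reflects with kernel $P/\Phi$. It is killed with the missing probability, or after infinitely many reflections. The marginal bounds make its semigroup contractive on $L^1(X)$ and $L^\infty(X)$. Let $\mathcal R_\kappa^{(m)}$ be the average of this semigroup against $2\kappa e^{-2\kappa u}du$. These operators satisfy (4).

For $k=k'$, the right side of (12) is $\pi\kappa$ times the contribution to $\langle a',\mathcal R_\kappa^{(m)}a\rangle$ of paths with $k$ reflections. The same holds for the limit with $k=k'=0$, by the symbol calculus for $U_t^0$.

By Hölder's inequality and the marginal bounds, the integral of any $k$ of the discount factors in (12) is at most
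$$\beta_k=\int e^{-2\kappa ku(\ell)}\,d\Phi\longrightarrow0\qquad(k\to\infty).$$
This bound does not depend on $m$. Together with (10) and (11), it gives
$$\limsup_m\limsup_L\|S^{k+1}\|_2^2\le\beta_k. \tag{14}$$
Also, for $|a|,|a'|\le1$, the terms of (12) with $k=k'>k_0$ have absolute sum at most $\beta_{k_0}$. Indeed, $|a'^\rightarrow|\le1-e^{-2\kappa u(\ell)}$, so the sum telescopes.

Step 6 (Comparison with the true resolvent). Let $R^\flat$ be the resolvent of $H_0-BB^*$. The difference $\eta(R-R^\flat)$ has norm at most $2$ and rank at most $|K\triangle K^\flat|$. Its $\|\cdot\|_2$ norm therefore tends to zero in the iterated limit. Moreover,
$$R^\flat=R_0+R_0B\mathcal TB^*R_0,\qquad\mathcal T=(1-\Gamma)^{-1}=1+B^*R^\flat B.$$

By Lemma 2, $\mathcal T$ and $\Theta=B_+^*R_0B_-$ are tight. So is the direct sum $\mathcal T_1$ of the matrices $\mathcal T$ formed from the separate blocks. Since $\operatorname{Im}\mathcal T_1\ge0$, the matrix $\mathcal T_0=\mathcal T_1(1-i\delta\mathcal T_1)^{-1}$ is tight too.

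The identity $\int\eta\|R_0B'\|_{HS}^2dE=\pi\|B'\|_{HS}^2$ shows that $Y_\pm$ are tight. With (7), it shows that $\sqrt\eta R_0(B-B_+-B_-)$ is negligible.

By (7) and Lemma 2, replacing $B$ by $B_++B_-$ changes $\Gamma$ negligibly. Applying the lemma to each block and using Cauchy–Schwarz gives the same conclusion for the block-diagonal part. Step 1 now shows that $\Gamma-\Gamma_0-\Theta$ is negligible. Hence
$$\mathcal T=\mathcal T_0+\mathcal T_0\Theta\mathcal T+\text{negligible}.$$
By (9), $\Theta=2iY_+^*Y_-+O(L^{-\infty})$. Iterating $k_1$ times gives
$$\eta\zeta R^\flat\zeta-\sum_{k\le k_1}\zeta M_k\zeta=\zeta S^{k_1}F+\text{negligible}, \tag{15}$$
where $F=Y_-\mathcal T\sqrt\eta B_+^*R_0\zeta$ is tight and independent of $k_1$.

Fix $k_0$, and let $D_0$ be the left side of (15) with $k_1=k_0$. Its norm is at most $k_0+2$ and its rank is at most $2|K^\flat|=O(L)$, uniformly in $m$. By (11), (12) and Step 5, the sum of $\zeta M_k\zeta$ over $k_0<k\le k_1$ has limiting squared norm at most $\beta_{k_0}$.

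Take $k_1$ large. By (14) and (15), there is a projection $p$, with $\tau(1-p)$ arbitrarily small, on whose range this sum differs from $D_0$ by arbitrarily little in operator norm. The norm and rank bounds on $D_0$ then give
$$\limsup_m\limsup_L\|D_0\|_2^2\le\beta_{k_0}.$$

Let $k_0\to\infty$ and use (12). For symbols supported where $\zeta=1$, we obtain
$$\limsup_L\Big|\frac{\eta^2}{\pi\kappa}\tau(A'RAR^*)-\langle a',\mathcal R_\kappa^{(m)}a\rangle\Big|\le o_m(1)\,\|a\|_\infty\|a'\|_\infty.$$
Thus $\mathcal R_\kappa^{(m)}a$ is Cauchy in $L^1_{\rm loc}$. Being uniformly bounded, it converges in $L^2$. The strong limits $\mathcal R_\kappa$ are contractions and satisfy (4).

Finally, for $a\in C_c^\infty(X)$, polynomial approximation gives $\|(f(H)-f(H_0))A\|_{HS}=o(L)$ for continuous $f$. We can therefore extend the $E$-integral from $\mathcal I$ to $\mathbb R$ with error $o(1)$. Plancherel's identity turns it into the left side of (3). ∎

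## Appendix C. Proofs of the main theorems

**Lemma 3.** *In Proposition 3, a bounded real function $\psi$ with $\mathcal R_1\psi=\psi$ depends only on $\omega(\theta)$.*

*Proof.* Step 1. By (4), $\psi$ is constant along chords. For $x\in\partial\Omega$, let $\psi^+(x,\theta)$ and $\psi^-(x,\theta)$ be its values on the chords ending and starting at $x$, respectively.

Choose uniformly bounded $\psi_p\in C_c^\infty(X)$ converging to $\psi$ in $L^2$, and put $Q_p=\operatorname{Op}(\psi_p)$. By (3),
$$\lim_L\int_0^\infty2e^{-2u}L^{-2}\|[Q_p,U_{uL}]\|_{HS}^2\,du=2\langle\psi_p,(1-\mathcal R_1)\psi_p\rangle\xrightarrow[p\to\infty]{}0. \tag{16}$$

Step 2. Let $\mathcal S$ be the scattering operator for the lattice with the four edges at $0$ removed. On $L^2(\sigma_E)$, the finite-rank scattering formula reads
$$\mathcal S=1+2\pi i\,\Psi(1-\Gamma(E+i0))^{-1}\Psi^*.$$
Here $\Gamma$ is formed from these four edges, and $\Psi$ has columns $1-e^{\pm i\theta_j}$.

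The columns are independent on $\Sigma_E$. Indeed, a combination vanishing there is a constant multiple of $\omega-E$, and it also vanishes at $\theta=0$. Hence $\operatorname{Im}\Gamma=\pi\Psi^*\Psi>0$, and $\mathcal S-1$ has rank four. Its kernel is analytic on $\Sigma_E\times\Sigma_E$, so it is nonzero almost everywhere.

Step 3. Fix $x_0\in\partial\Omega$ with a unique normal $\nu$. Take smooth functions $\varphi^\pm$, compactly supported in $\{\pm v\cdot\nu>0\}\cap\omega^{-1}(\operatorname{int}\mathcal I)$. Write $f_y=f(D)\delta_y$.

Choose a small arc $I$ around $x_0$ and a small $d>0$. By convexity, for $y/L$ near $I$,
$$\mu(y\mp tv(\theta))\le\mu(y)-ct\qquad(0\le t\le2dL)$$
on a neighborhood of $\operatorname{supp}\varphi^\pm$. For $L^2$ functions $f^\pm$ supported in these neighborhoods, define
$$e_i(f^-,f^+)=\limsup_L\ \sup\ \big|\langle U^0_{u_2L}f^-_y,\,U_{(u_1+u_2)L}U^0_{-u_1L}f^+_y\rangle-\langle f^-,\mathcal Sf^+\rangle\big|.$$
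The supremum runs over $y\in\mathcal H_i$ in the sector over $I$, and over $u_1,u_2\in[d,2d]$.

We claim that $e_i(f^-,f^+)\to0$ as $i\to\infty$. By unitarity, it suffices to treat smooth $f^\pm$. Proposition 2(a) and nonstationary phase give
$$\|(H-H_0)U^0_{\mp t}f_y^\pm\|=O(t^{-2})\qquad(1\le t\le2dL),$$
uniformly for large $i$. By Duhamel's formula, we can replace $u_1L$ and $u_2L$ by a fixed $t_0$, with error $O(1/t_0)$. As $i\to\infty$, the evolution over this fixed time tends to that of a single hole. Letting $t_0\to\infty$ proves the claim.

Step 4. By Proposition 2(b), differences of distant holes over $I$ are nearly perpendicular to $\nu$. Nonstationary phase gives
$$|\langle U^0_t\varphi_y^+,\varphi_{y'}^+\rangle|\le C_i(1+|t|+|y-y'|)^{-4}.$$
Schur's test then yields $\sum_y\int|\langle U^0_{-t}\varphi_y^+,f\rangle|^2dt\le C_i\|f\|^2$ for all $f$. It follows that
$$\frac1L\sum_y\iint_{[d,2d]^2}\big|\langle U^0_{u_2L}\varphi_y^-,[Q_p,U_{(u_1+u_2)L}]U^0_{-u_1L}\varphi_y^+\rangle\big|^2du_1du_2$$
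is at most $C_i$ times the integral in (16).

Up to $o(1)$, the operator $Q_p$ multiplies the profile of $U^0_{uL}\varphi_y$ by $\psi_p(y/L+uv,\theta)$. Let $L\to\infty$ and then $p\to\infty$, using the bounded density of $\varpi_i$. For $\varpi_i$-almost every $x\in I$, with $\psi^\pm=\psi^\pm(x,\cdot)$, we get
$$\big|\langle\psi^-\varphi^-,\mathcal S\varphi^+\rangle-\langle\varphi^-,\mathcal S\psi^+\varphi^+\rangle\big|\le e_i(\psi^-\varphi^-,\varphi^+)+e_i(\varphi^-,\psi^+\varphi^+).$$
By Step 3 and Proposition 3(b), the left side vanishes for almost every $x\in I$.

Use countably many arcs and test functions. Step 2 shows that $\psi^-(x,\theta')=\psi^+(x,\theta)$ for almost every $x$ and almost every inward and outward pair on a common level curve. Both are therefore equal to a function of $(x,E)$. This function agrees at the two ends of almost every chord. Since $\Omega$ is convex, it does not depend on $x$. ∎

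### Proof of Theorem 1

Step 1 (Random times). Let $\mathcal V(G_n)$ be the left side of (2), which is uniformly bounded. We first show that $\mathcal V(\Lambda_L)\to0$ in probability.

The symbol $a(x)b(\theta)-a_\Omega\bar b(\omega(\theta))$ has mean zero on almost every $\Omega\times\Sigma_E$. For suitable $\mathcal I$, it is approximated in $L^2$ by real symbols $a^\circ\in C_c^\infty(X)$ with the same property. By Section II-B and $L_n/L\to1$, the corresponding matrices are close in normalized HS norm. It suffices to show that $A=\operatorname{Op}(a^\circ)$ satisfies
$$\sup_{(u_i)}L^{-2}\sum_{|i-j|\le1}|\langle u_i,Au_j\rangle|^2\to0$$
in probability.

Suppose not, and apply Proposition 3 to events on which this quantity stays bounded below. In any eigenbasis, (3) gives
$$L^{-2}\sum_{i,j}|\langle u_i,Au_j\rangle|^2\frac{4\eta^2}{4\eta^2+(\lambda_i-\lambda_j)^2}\to\langle a^\circ,\mathcal R_\kappa a^\circ\rangle,\qquad\eta=\kappa/L.$$
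At most $4L/\kappa$ consecutive eigenvalue gaps exceed $2\eta$. The upper limit of our quantity is thus at most $2\langle a^\circ,\mathcal R_\kappa a^\circ\rangle$.

Let $\psi$ be a weak limit point of $\mathcal R_\kappa a^\circ$ as $\kappa\to0$. It is bounded, and (4) gives $\mathcal R_1\psi=\psi$. By Lemma 3, $\langle a^\circ,\psi\rangle=0$. This is a contradiction.

Step 2 (Graph sizes). The variables $|K|/N$ are asymptotically uniformly integrable, because $|K|\le C_gN+|K\triangle K^\flat|$ and $\gamma$ is arbitrary. Let $|\partial\Lambda_t|$ denote the size of the outer vertex boundary. Step 1 then gives
$$N^{-2}\int_N^{2N}\mathcal V(\Lambda_t)\,|\partial\Lambda_t|\,dt\to0\quad\text{in probability}.$$

Take $N=0.9L_M$. With probability tending to one, this integral covers all sizes $M\le n\le2M$. Size $n$ contributes $\mathcal V(G_n)E_n$, where the $E_n$ are independent mean-one exponentials, independent of the jump chain. Replacing them by $1$ changes the sum by $O(\sqrt M)$ in probability. Hence $M^{-1}\sum_{n\le M}\mathbb E\,\mathcal V(G_n)\to0$.

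A diagonal argument over a countable dense family of pairs $(a,b)$ produces $\mathcal N$. ∎

### Proof of Theorem 2

Every subsequence of $\mathcal N$ has a further subsequence along which (2), with $a=1$ and $b=\rho$, holds almost surely. Condition on such graphs and on their eigenbases.

Step 1 (Delocalization). At a vertex $y$ far from the complement of $G_n$, the spectral measure of $\Delta_n$ shares many moments with the law of $\omega$, which has no atoms. Its largest atom is therefore small. Each $u_i(y)^2$ is at most this atom. Consequently $\sum_i\|u_i\|_4^4=o(n)$.

Step 2 (Gaussian coefficients). By finite dependence, a joint cumulant of order $p\ge3$ of Fourier coefficients is at most $C_p\|u_i\|_\infty$, where $u_i$ is any one of the vectors involved. In particular, all moments of the coefficients are uniformly bounded.

Choose $t_1,\dots,t_{2d}$ independently and uniformly, and put $i_j=\lceil(n-1)t_j\rceil$. The covariance matrix of the signal is the restriction of $\rho(D)$. By (2), the two coefficients at $i_j$ and $i_j+1$ have covariance tending in probability to $V(t_j)$ times the identity. Covariances between different pairs tend to zero, since the squared HS norm of the covariance matrix is $O(n)$.

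By Step 1, the higher cumulants tend to zero. Thus, in probability over the $t_j$, these pairs converge, with all moments, to independent pairs $\sqrt{V(t_j)}\,(g,g')$. For the ordinary Fourier transform, a related limit is due to Freedman and Lane [20].

Step 3 (The signature). By (1), $s_n^J$ is a linear combination of simplex integrals of $\prod_jf_n(t_j)^{p_j}$. Up to $O(1/n)$ in $L^2$ norm, each integral is a normalized sum over $d$ distinct interpolation intervals. On each interval, the average of $f_n^p$ is
$$\int_0^1\big((1-u)\alpha+u\beta\big)^p\,du,$$
where $\alpha,\beta$ are its endpoint values.

By Step 2, the mean of the sum converges to the asserted value, and its second moment converges to the square of that value. The uniform moment bounds allow us to remove the conditioning.

Finally, the limit for $J=11\,2^{j+1}$ is
$$\frac{\mathbb E\,\xi_1^2}{2\,j!}\int_0^1V(t)(1-t)^j\,dt.$$
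These moments determine $V$ almost everywhere. ∎
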